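# Collapse of Adversarially-Aligned Jacobian Regularization to Two Iterates via Nikodym Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially-Aligned Jacobian Regularization (AAJR) replaces a global Jacobian bound by a penalty averaged over the $K$ iterates of an inner gradient ascent. We determine how many of these iterates constrain an expressive policy at the population level. With finitely many contexts, the $K$-step objective with weight $\lambda$ has exactly the optimal value of the one-step objective with weight $\lambda/K$. With general contexts it has the value of the two-step objective with weight $2\lambda/K$, provided that the loss gradient identifies the context, states have more dimensions than actions, and the first step is not projected. A matching lower bound shows that two cannot be replaced by one. The main ingredient, proved with Nikodym sets, is that the first ascent iterate of a generic $C^1$ policy determines the entire sample. We also show that when the ascent is used to evaluate the inner maximum, a policy can attain the loss of an agent who knows the context while paying an arbitrarily small penalty.

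## 1 Introduction

Agents that share an environment must tolerate shocks to the state they observe, and minimax training is the usual way to prepare them [2]. Its inner maximization is carried out by projected gradient ascent (PGA), whose behavior depends on the sensitivity of the policy. A global Jacobian bound limits this sensitivity but costs nominal performance.

Mumcu and Yilmaz [1] propose to control sensitivity only along the trajectory that PGA follows. They show that the resulting class contains the globally constrained one. They also show that PGA ascends monotonically if sensitivity and curvature are bounded on the segments between iterates. For training they propose AAJR, the average of a squared directional derivative over the $K$ iterates.

The policy being penalized also generates the trajectory, so it has some control over where it is inspected. This control looks weak. The state has a density, the policy does not observe the peer context that drives the ascent, and a quadratic penalty charges heavily for rare steep regions.

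In this work, we show that the control is complete after two steps. This sets an exact limit on what a longer trajectory can add to the method of [1].

Our contributions are the following:

- **Leakage of the Whole Sample:** For a generic policy, the first iterate almost surely determines both the clean state and the context (Theorem 1).
- **Exact Collapse of the Regularizer:** All penalty terms after the first two can be removed at no cost in risk, in Lipschitz constant or in the remaining terms. For finitely many contexts only the first term remains (Theorem 2 and Corollary 1).
- **A Matching Lower Bound:** For an explicit task with continuous contexts, removing the second term forces the policy to be constant (Theorem 3).
- **No Stability from the Penalty Alone:** At every step size, there are policies with arbitrarily small penalty on which PGA ends at a nearly loss-*minimizing* action (Theorem 4).

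## 2 Preliminaries

### 2.1 Notation and Policy Classes

States lie in a closed cube $\mathcal S\subset\mathbb R^d$ with $d\ge2$, and actions lie in $\mathbb R^m$. The context $a$, written $a_{-i}$ in [1], lies in a compact metric space $\mathcal C$. A sample $(s,a)$ has law $\mathcal D$, and $\mu_0$ is the law of $s$. The loss is $\mathcal L(z,a)$, with gradient $g(z,a)=\nabla_z\mathcal L(z,a)$. Vectors carry the Euclidean norm and matrices the spectral norm.

Let $\mathcal F=C^1(\mathcal S;\mathbb R^m)$. We write $J_\pi$ for the Jacobian and set
$$\operatorname{Lip}\pi=\sup\|J_\pi\|,\qquad \|\pi\|_{C^1}=\max(\sup|\pi|,\operatorname{Lip}\pi).$$
For $\gamma\in(0,\infty]$, let $\mathcal F_\gamma=\{\pi\in\mathcal F:\operatorname{Lip}\pi\le\gamma\}$.

### 2.2 Ascent Dynamics and the Regularizer

Let $\Delta$ be the closed Euclidean ball of radius $\epsilon$, and let $\Pi_s$ be the projection onto $s+\Delta$. PGA with step size $\eta>0$ generates
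$$x_0=s,\qquad x_{t+1}=\Pi_s(x_t+\eta p_t),\qquad p_t=J_\pi(x_t)^\top g(\pi(x_t),a).$$
As in [1], put $u_t=p_t/(|p_t|+\varepsilon_0)$ with $\varepsilon_0>0$, and define
$$P_t(\pi)=\mathbb E\,|J_\pi(x_t)u_t|^2\le(\operatorname{Lip}\pi)^2 .$$
The expected AAJR penalty is $\frac1K\sum_{t<K}P_t(\pi)$. The stop-gradient operator in [1] does not change its value.

We write $\mu_1$ for the law of $x_1$. We write $\mathcal F^\circ$ for the set of policies with $|x_1-s|<\epsilon$ on the support of $\mathcal D$. For these policies the first step is not projected.

### 2.3 Nikodym Sets

We use the following theorem of Falconer [3]; see also [4].

> For $d\ge2$ there is a Lebesgue-null set $\mathcal N\subset\mathbb R^d$ such that every $x\in\mathbb R^d$ lies on a hyperplane $H_x$ with $H_x\setminus\{x\}\subset\mathcal N$.

## 3 Problem Formulation

### 3.1 Value of the Regularized Objective

Let $\mathcal R_{\rm rob}(\pi)=\mathbb E\max_{\delta\in\Delta}\mathcal L(\pi(s+\delta),a)$ and
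$$V_K(\lambda)=\inf_{\pi\in\mathcal F_\gamma}\Big[\mathcal R_{\rm rob}(\pi)+\frac\lambda K\sum_{t<K}P_t(\pi)\Big].$$
For $\gamma=\infty$ this is the objective of [1, Section 4.3]. A finite $\gamma$ adds a global bound to it. Deleting the terms with $t\ge k$ gives
$$V_K(\lambda)\ge V_k(k\lambda/K),\qquad 1\le k\le K.\tag{1}$$

**Core question.** The gap in (1) is what the later iterates contribute. We ask for the least $k$ at which it vanishes.

### 3.2 Standing Assumptions

**Assumption 1 (Diffuse states).** The measure $\mu_0$ has a density, and $\Sigma=\operatorname{supp}\mu_0+\Delta$ lies in the interior of $\mathcal S$.

**Assumption 2 (Nondegenerate loss).** Both $\mathcal L$ and $g$ are jointly continuous. For almost every $a$, the set $\{z:g(z,a)=0\}$ is Lebesgue-null.

These two assumptions hold throughout. The third is used only where stated.

**Assumption 3 (Identifiable contexts).** We have $d>m$, and $a\mapsto g(z,a)$ is injective for every $z$.

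The squared loss and the cross-entropy loss satisfy both conditions on $g$.

The quantities $x_t$ and $u_t$ are continuous in $(\pi,s,a)$. Hence $\mathcal F^\circ$ is open, and all our objectives are continuous on $\mathcal F$. Since $\mathcal F_\gamma$ is the closure of its interior, their infima are unchanged on any $C^1$-dense model class, such as tanh networks of unrestricted width [8].

## 4 Steering Adversarial Ascent Trajectories

### 4.1 Prescribing Jacobians

The first tool is an elementary relative of the Lusin-type theorems for gradients [5, 6].

**Lemma 1 (Oscillation).** For $\rho\in(0,1)$ there is a constant $C_\rho$, depending only on $\rho$ and $d$, with the following property. Let $\mu$ be a Borel measure of mass at most one on an open set $O\subset\operatorname{int}\mathcal S$. Let $H(x,z,E)$ be real-valued, Borel in $x$, and continuous in $(z,E)\in\mathbb R^m\times\mathbb R^{m\times d}$. Call $E$ *good at $x$* if $H(x,0,E)>0$. Let $\theta>0$, and suppose that for $\mu$-almost every $x$ one of the following holds:

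(a) some $E$ with $\|E\|<\theta/C_\rho$ is good at $x$;

(b) there are $v\in\mathbb R^m$ and an axis-parallel box containing $0$ such that, for every vertex $\xi$ of the box, $v\xi^\top$ is good at $x$ and has norm less than $\theta$.

Then some $w\in C_c^\infty(O;\mathbb R^m)$ with $\|w\|_{C^1}<\theta$ satisfies $H(x,w(x),J_w(x))>0$ outside a set of $\mu$-measure less than $\rho$.

*Proof.* **Periodic profiles.** For each such $x$ we find a smooth $\mathbb Z^d$-periodic map $F$ with $\operatorname{Lip}F<\theta$ such that $J_F(y)$ is good at $x$ for all $y\in[0,1]^d$ outside a set of volume less than $\rho/2$.

For (a), fix a smooth 1-periodic $f$ with $f'=1$ outside a fraction less than $\rho/(2d)$ of the period. Put $C_\rho=\max|f'|$ and $F(y)=E\,(f(y_1),\dots,f(y_d))^\top$.

For (b), let the box be $\prod_k[\xi_k^-,\xi_k^+]$ and put $F(y)=v\sum_kf_k(y_k)$. Here $f_k$ is a smoothed periodic zigzag whose slope lies in $[\xi_k^-,\xi_k^+]$ and equals an endpoint outside a fraction less than $\rho/(2d)$ of the period. If an endpoint is zero, take $f_k=0$.

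**Gluing.** By Fatou's lemma, the properties of $F$ survive small $C^1$ perturbations. So $F$ can be taken from a fixed countable family. By continuity in $z$, there is also a rational $\kappa>0$ such that $\min_{|z|\le\kappa}H(x,z,J_F(y))>0$ outside a set of $y$ of volume less than $\rho/2$. For fixed $(F,\kappa)$ this is a Borel condition on $x$.

Inner regularity now gives finitely many disjoint compact sets $Z_i\subset O$, missing less than $\rho/2$ of $\mu$, such that one pair $(F_i,\kappa_i)$ serves all of $Z_i$. Take smooth cutoffs $0\le\chi_i\le1$ with disjoint compact supports in $O$ and $\chi_i=1$ near $Z_i$. Set
$$w(x)=N^{-1}\sum_i\chi_i(x)F_i(Nx+\omega).$$
For large $N$ and all $\omega$, we have $\|w\|_{C^1}<\theta$ and $|w|\le\min_i\kappa_i$. On $Z_i$ we have $J_w(x)=J_{F_i}(Nx+\omega)$. If $\omega$ is uniform on $[0,1]^d$, each $x\in Z_i$ therefore fails with probability less than $\rho/2$. Fubini's theorem gives a suitable $\omega$. ∎

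### 4.2 Hiding Hyperplanes in a Small Set

**Lemma 2 (Dense hidden directions).** Let $\nu$ be a finite Borel measure on $\mathbb R^d$, and let $\rho>0$ and $0<\alpha<\epsilon$. There is an open set $U$ with $\nu(U)<\rho$ such that, for Lebesgue-almost every $s$, the unit vectors $\mathbf n$ satisfying
$$\{s+\xi:\ \xi\perp\mathbf n,\ \alpha\le|\xi|\le\epsilon\}\subset U\tag{2}$$
are dense in the unit sphere.

*Proof.* Enlarge $\mathcal N$ to a Borel null set. Let $\mathcal N^*$ be the union of the sets $R\mathcal N+q$, where $R$ ranges over a countable dense set of rotations and $q\in\mathbb Q^d$. This set is null, so by Fubini's theorem $\nu(\mathcal N^*+\tau)=0$ for some $\tau$. Choose an open $U\supset\mathcal N^*+\tau$ with $\nu(U)<\rho$.

Fix an open spherical cap $\Gamma$. The set $G$ of points $s$ that satisfy (2) for some $\mathbf n\in\Gamma$ is open. For each $x$, one of our rotations carries a normal of $H_x$ into $\Gamma$. Hence a single rotation $R$ does so for all $x$ in a set $A$ of positive outer measure. Then $RA+\tau+q\subset G$ for every $q\in\mathbb Q^d$.

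The Borel set $\bigcap_q(G-q)$ thus has positive measure and is invariant under rational translations. By the Lebesgue density theorem it has full measure, and so does $G$. Intersecting over a countable base of caps completes the proof. ∎

### 4.3 Aiming a Step at a Lattice

If the sample can be read off from the current iterate, the next step can be aimed, whether or not it is projected.

**Proposition 1 (Steering).** Let $\pi\in\mathcal F$, and let $\mu$ and $O$ be as in Lemma 1. Let $\hat s$ and $\hat a$ be Borel maps, and write $g_x=g(\pi(x),\hat a(x))$. Suppose that $|x-\hat s(x)|\le\epsilon$ and $|g_x|\ge c>0$ for $\mu$-almost every $x$. Fix $\theta,\rho,b\in(0,1)$.

For all small $h$ and every lattice $Y=\tau+h\mathbb Z^d$, there is $w\in C_c^\infty(O;\mathbb R^m)$ with $\|w\|_{C^1}<\theta$ and the following property. For $x$ outside a set of $\mu$-measure less than $\rho$, the PGA step of $\pi+w$ from $x$, for the sample $(\hat s(x),\hat a(x))$, ends at distance less than $bh$ from $Y$.

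*Proof.* Put $\vartheta=\eta c\theta/C_\rho$ and $\Lambda=\epsilon+\eta\operatorname{Lip}\pi\cdot\max_{x,a}|g(\pi(x),a)|$. We claim that for small $h$, uniformly in $\tau$ and $s$, every $y$ with $|y-s|\le\Lambda$ admits a point $y'$ with
$$|y'-y|<\vartheta,\qquad\operatorname{dist}(\Pi_sy',Y)<bh.$$

Translate so that $s=0$. If $|y|\le\epsilon$, then $\Delta\cap B(y,\vartheta)$ contains a ball of fixed radius, and hence a lattice point when $h$ is small.

If $|y|>\epsilon$, let $\sigma$ be a probability measure with smooth density on $\partial\Delta$, supported at distance less than $\vartheta\epsilon/\Lambda$ from $\epsilon y/|y|$. We take these measures to be rotations of a fixed one, so that $|\hat\sigma(\xi)|\le C|\xi|^{-(d-1)/2}$ uniformly [7, Chapter VIII]. Let $f$ be smooth and $\mathbb Z^d$-periodic, with mean one and support at distance less than $b$ from $\mathbb Z^d$. Then
$$\Big|\int f\Big(\frac{p-\tau}h\Big)d\sigma(p)-1\Big|\le\sum_{k\ne0}|\hat f(k)|\,|\hat\sigma(k/h)|=O(h^{(d-1)/2}).$$
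For small $h$ the integral is nonzero, so some $p\in\operatorname{supp}\sigma$ has $\operatorname{dist}(p,Y)<bh$. The point $y'=|y|p/\epsilon$ proves the claim.

Now define
$$H(x,z,E)=bh-\operatorname{dist}\Big(\Pi_{\hat s(x)}\big(x+\eta(J_\pi(x)+E)^\top g(\pi(x)+z,\hat a(x))\big),\,Y\Big).$$
Apply the claim to $y=x+\eta J_\pi(x)^\top g_x$. The matrix $E=g_x(y'-y)^\top/(\eta|g_x|^2)$ satisfies $\eta E^\top g_x=y'-y$, so it is good at $x$. Its norm is less than $\theta/C_\rho$, and Lemma 1(a) applies. ∎

**Flattening maps.** Given $\theta>0$, choose $M>2$ and a smooth function $\psi$ with $\psi=0$ on $[0,2]$, $\psi(t)=t$ for $t\ge M$, and $0\le\psi'\le1+\theta$. Let $Y$ be a lattice of spacing $h<\operatorname{dist}(\Sigma,\partial\mathcal S)$, and let $r=bh$ with $Mb<1/2$. On each ball $B(y,Mr)\subset\mathcal S$ with $y\in Y$, put
$$\phi_Y(x)=y+r\,\psi\Big(\frac{|x-y|}r\Big)\frac{x-y}{|x-y|},$$
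and let $\phi_Y$ be the identity elsewhere.

This is a smooth $(1+\theta)$-Lipschitz map of $\mathcal S$ into itself, and it moves points by less than $h$. It is constant on $B(y,2r)$ whenever $y\in Y$ is within $r$ of $\Sigma$. It is the identity outside the closed $Mr$-neighborhood $W_Y$ of $Y$. If $Y$ is shifted uniformly at random, a given point lies in $W_Y$ with probability at most $(2Mb)^d$.

## 5 Theoretical Guarantees

We first show that one step reveals the sample. We then use this to remove the later penalty terms, prove that no further term can be removed, and turn to stability.

### 5.1 Leakage: The First Iterate Determines the Sample

As the context varies, the first iterate moves in an $m$-dimensional plane through $s$. A small change of the Jacobian tilts this plane into a Nikodym set, and different regions of states can be sent to different such sets.

**Theorem 1 (Generic leakage).** Under Assumption 3, every $\pi$ in a dense $G_\delta$ subset of $\mathcal F^\circ$ has the following properties:

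1. $g(\pi(x_1),a)\ne0$ almost surely;
2. $\mu_0$ and $\mu_1$ are mutually singular;
3. there are Borel maps $\hat s,\hat a$ with $(s,a)=(\hat s(x_1),\hat a(x_1))$ almost surely.

*Proof.* **Nondegeneracy.** Consider the event
$$\operatorname{rank}J_\pi(s)=m,\qquad g(\pi(s),a)\ne0,\qquad g(\pi(x_1),a)\ne0.\tag{3}$$
For each sample this is an open condition on $\pi$. By Fatou's lemma its probability is lower semicontinuous. So the set $\mathcal G\subset\mathcal F^\circ$ on which it has probability one is a $G_\delta$.

To prove density, add to $\pi$ a polynomial map $q$ of degree at most two. Fix a sample for which $g(\cdot,a)$ has a null zero set, and write $q(x)=q_0+q_1(x-s)+q_2(x-s,x-s)$. For almost every $(q_0,q_1)$, the first two conditions in (3) hold. Then $x_1\ne s$, and $x_1$ does not depend on $q_2$. The map $q_2\mapsto(\pi+q)(x_1)$ is affine and onto $\mathbb R^m$, so the third condition holds for almost every $q_2$. By Fubini's theorem, $\pi+q\in\mathcal G$ for almost every small $q$.

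**Hiding the first step.** Let $\pi\in\mathcal G$, let $Q\subset\operatorname{int}\mathcal S$ be open, let $\nu$ be a finite measure, and let $\theta,\rho\in(0,1)$. We find an open set $U$ and a map $w\in C_c^\infty(Q;\mathbb R^m)$ with $\|w\|_{C^1}<\theta$ such that
$$\nu(U)<\rho,\qquad\mathbb P\big(s\in Q,\ x_1^{\pi+w}\notin U\big)<2\rho.\tag{4}$$

Choose $\alpha\in(0,\epsilon)$ with $\mathbb P(|x_1-s|\le2\alpha)<\rho$. Shrink $\theta$ so that perturbations of size $\theta$ stay in $\mathcal F^\circ$ and move $x_1$ by less than $\alpha$. Take $U$ from Lemma 2.

Let $\Omega$ be the set of pairs $(s,A)$ such that $A$ has rank $m$ and $s+\xi\in U$ for every $\xi$ in the row space of $A$ with $\alpha\le|\xi|\le\epsilon$. This set is open, because the row space varies continuously among matrices of rank $m$.

For $\mu_0$-almost every $s$, the matrix $J=J_\pi(s)$ has rank $m$. Since $d>m$, it has a unit kernel vector $\mathbf n_0$. By Lemma 2 there are vectors $\mathbf n\to\mathbf n_0$ satisfying (2). The matrices $A=J(I-\mathbf n\mathbf n^\top)$ tend to $J$ and have rows orthogonal to $\mathbf n$, so eventually $(s,A)\in\Omega$.

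Apply Lemma 1(a) to $\mu_0|_Q$ with $H(s,z,E)=\operatorname{dist}((s,J_\pi(s)+E),\Omega^c)$. The first step of $\pi+w$ lies in the row space of $J_{\pi+w}(s)$. Its length is in $[\alpha,\epsilon]$ except with probability less than $\rho$. This proves (4).

**Category.** Define
$$e_Q(\pi)=\inf_f\mathbb E\,|f(x_1)-\mathbf 1_Q(s)|,\qquad e(\pi)=\inf_f\mathbb E\,[f(s)+1-f(x_1)],$$
where $f:\mathbb R^d\to[0,1]$ is continuous. Both are infima of continuous functions of $\pi$, so they are upper semicontinuous. By dominated convergence, indicators of open sets may also be used for $f$.

Take $\nu=\mu_1$ in (4). Samples with $s\notin Q$ keep their first iterate, so $f=\mathbf 1_U$ gives $e_Q(\pi+w)<3\rho$. Taking instead $\nu=\mu_0$ and $Q=\operatorname{int}\mathcal S$ gives $e(\pi+w)<3\rho$. Hence the sets $\{e_Q<1/n\}$ and $\{e<1/n\}$ are open and dense in $\mathcal F^\circ$. By Baire's theorem, there is a dense $G_\delta$ contained in $\mathcal G$ on which $e=0$ and $e_Q=0$ for all $Q$ in a countable base.

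For such a policy, $e=0$ gives property 2. Each $\mathbf 1_Q(s)$ is an $L^1$ limit of functions of $x_1$, so $s$ is almost surely a Borel function of $x_1$. The same is then true of
$$g(\pi(s),a)=\eta^{-1}(JJ^\top)^{-1}J(x_1-s),\qquad J=J_\pi(s).$$
Finally, $(z,a)\mapsto(z,g(z,a))$ is continuous and injective on the compact set $\pi(\mathcal S)\times\mathcal C$. Its inverse is continuous, and it recovers $a$. ∎

The condition $d>m$ cannot be dropped. Suppose that $d=m$, that $\mathcal L=\langle a,z\rangle$, and that $(s,a)$ has a density. On the nonempty open set of policies in $\mathcal F^\circ$ with invertible Jacobian, $(s,x_1)$ also has a density. It therefore gives no mass to the graph of any Borel map.

### 5.2 Expressivity: Collapse of the Trajectory Penalty

**Theorem 2 (Removal of the later terms).** Suppose that either

(i) $\mathcal C$ is finite, $\pi\in\mathcal F$ and $k=1$; or

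(ii) Assumption 3 holds, $\pi\in\mathcal F^\circ$ and $k=2$.

Then there are $\pi_n\in\mathcal F$ such that $\pi_n\to\pi$ uniformly, $\limsup\operatorname{Lip}\pi_n\le\operatorname{Lip}\pi$, and
$$P_t(\pi_n)\to P_t(\pi)\quad(t<k),\qquad P_t(\pi_n)\to0\quad(t\ge k).$$

*Proof.* We arrange that the Jacobian vanishes at $x_k$ with probability tending to one. The ascent then stays at $x_k$, so the Lipschitz bound gives the claim for $t\ge k$. Fix small $\theta,\rho>0$, take $M$ from Section 4.3, and choose $b$ with $(2Mb)^d<\rho$.

**Case (ii).** By continuity and a diagonal argument, we may assume that $\pi$ satisfies Theorem 1. Choose $c>0$ with $\mathbb P(|g(\pi(x_1),a)|<c)<\rho$. By singularity, there is an open $O\subset\operatorname{int}\mathcal S$ with $\mu_1(O)=1$ and $\mu_0(O)<\rho$. Let $\mu$ be the restriction of $\mu_1$ to $\{x:|g_x|\ge c\}$.

Take $h<\theta$ small enough for Proposition 1 and for the flattening map. Averaging over shifts gives a lattice $Y$ with $\mu_0(W_Y)+\mu_1(W_Y)<2\rho$. Let $w$ be given by Proposition 1, and set
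$$\pi'=(\pi+w)\circ\phi_Y.$$

Let $x_1$ be the first iterate of $\pi$. With probability at least $1-5\rho$, we have $s\notin O\cup W_Y$ and $x_1\notin W_Y$, and the steering succeeds at $x_1$. On this event $\pi'=\pi+w=\pi$ near $s$, so all three policies have first iterate $x_1$. Also $\pi'=\pi+w$ near $x_1$. The second iterate of $\pi'$ is therefore within $bh$ of $Y$, where $\pi'$ is locally constant.

On the same event, the penalty terms of $\pi'$ and $\pi+w$ agree for $t=0,1$. Moreover,
$$\operatorname{Lip}\pi'\le(1+\theta)(\operatorname{Lip}\pi+\theta),\qquad\sup|\pi'-\pi|\le\theta(1+\operatorname{Lip}\pi).$$
Hence $P_t(\pi')=P_t(\pi+w)+O(\rho)$ for $t=0,1$. Letting $\theta,\rho\to0$ and using the continuity of $P_t$ proves the claim.

**Case (i).** Let $\mathcal C=\{a_1,\dots,a_\ell\}$. By Assumption 2 and Fubini's theorem, adding an arbitrarily small constant to $\pi$ ensures that $g(\pi(s),a)\ne0$ almost surely. Choose $c>0$ so that the event $T=\{|g(\pi(s),a)|\ge2c\}$ has probability greater than $1-\rho$. We take $\theta$ small enough that perturbations of size $\ell\theta$ change this gradient by less than $c$.

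Put $\pi^0=\pi$. For $j=1,\dots,\ell$, apply Proposition 1 to $\pi^{j-1}$ with a tolerance $\theta_j\le\theta$ and with
$$O=\operatorname{int}\mathcal S,\qquad\hat s(x)=x,\qquad\hat a(x)=a_j,\qquad\mu=\mathbb P(s\in\cdot\,,\ a=a_j,\ T).$$
We obtain a lattice $Y_j$ of spacing $h_j<\theta$ with $\mu_0(W_{Y_j})<\rho$, and a policy $\pi^j=\pi^{j-1}+w_j$ for which
$$\mathbb P\big(a=a_j,\ T,\ \operatorname{dist}(x_1,Y_j)\ge bh_j\big)<\rho.\tag{5}$$
By Fatou's lemma, (5) is an open condition on the policy. We choose the later tolerances small enough to preserve it, and the later spacings so that $\sum_{i>j}h_i<bh_j$. Set
$$\pi'=\pi^\ell\circ\phi_{Y_1}\circ\dots\circ\phi_{Y_\ell}.$$

If $s\notin\bigcup_jW_{Y_j}$, then $\pi'=\pi^\ell$ near $s$, so these policies have the same first iterate and the same term for $t=0$. If that iterate is within $bh_j$ of $Y_j$, its image under $\phi_{Y_{j+1}}\circ\dots\circ\phi_{Y_\ell}$ is within $2bh_j$ of the same lattice point. The chain rule then gives $J_{\pi'}(x_1)=0$. All of this holds with probability at least $1-(2\ell+1)\rho$.

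Finally, $\operatorname{Lip}\pi'\le(1+\theta)^\ell(\operatorname{Lip}\pi+\ell\theta)$ and $\sup|\pi'-\pi|\le\ell\theta(1+\operatorname{Lip}\pi)$. We conclude as in case (ii). ∎

**Corollary 1 (Exact value of AAJR).** Let $\lambda\ge0$.

1. If $\mathcal C$ is finite, then for every $\gamma\in(0,\infty]$, $\eta>0$ and $K\ge1$,
$$V_K(\lambda)=V_1(\lambda/K).$$
2. If Assumption 3 holds and $\eta\gamma\sup|g|<\epsilon$, then for every $K\ge2$,
$$V_K(\lambda)=V_2(2\lambda/K).$$

*Proof.* One inequality is (1). For the other, it suffices by density to consider policies with $\operatorname{Lip}\pi<\gamma$. In the second case these lie in $\mathcal F^\circ$. The sequence of Theorem 2 eventually lies in $\mathcal F_\gamma$. Since $\mathcal R_{\rm rob}$ is continuous under uniform convergence, its objective tends to $\mathcal R_{\rm rob}(\pi)+\frac\lambda K\sum_{t<k}P_t(\pi)$. ∎

In particular, for finite $\gamma$ the regularizer raises the optimal value by at most $k\lambda\gamma^2/K$. Lengthening the inner loop beyond $k$ steps only dilutes it.

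### 5.3 Lower Bound: The Second Iterate Cannot Be Removed

Let $s$ be uniform on $Q=[-1,1]^d$, with $\mathcal S=[-2,2]^d$, and let $\mathcal C$ be the closed unit ball $B\subset\mathbb R^m$. Given $s$, let $a$ have density $(1-s_1a_1/2)/|B|$. Take
$$\mathcal L(z,a)=\langle a,z\rangle,\qquad\eta\gamma<\epsilon<\frac1{6(m+2)}.$$
When $d>m$, this task satisfies the hypotheses of Corollary 1(2).

**Theorem 3 (Optimality of two iterates).** For this task, if $\pi_n\in\mathcal F_\gamma$ converge uniformly to $\bar\pi$ and $P_1(\pi_n)\to0$, then $\bar\pi$ is constant on $Q$. Moreover, $V_K(\lambda)>V_1(\lambda/K)$ for every $K\ge2$ and $\lambda>0$.

*Proof.* **Rigidity.** Write $J_n=J_{\pi_n}$ and
$$q_n(s,a)=\big|J_n\big(s+\eta J_n(s)^\top a\big)^\top a\big|.$$
Since $|a|\le1$,
$$|J_n(x_1)u_1|\ge\langle a,J_n(x_1)u_1\rangle\ge\frac{q_n^2}{\gamma+\varepsilon_0}.$$
The density of $\mathcal D$ is bounded below on $Q\times B$, so $q_n\to0$ in $L^1(Q\times B)$.

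The point a fraction $\tau$ along the first step is the first iterate for the context $\tau a$. Integrating along the step gives
$$\big|\langle a,\pi_n(s+\eta J_n(s)^\top a)-\pi_n(s)\rangle\big|\le\eta\gamma\int_0^1\frac{q_n(s,\tau a)}\tau\,d\tau.$$
The integrand is at most $\gamma$, and for each $\tau>0$ it tends to zero in $L^1(Q\times B)$. So the left side tends to zero in $L^1(Q\times B)$. By uniform convergence, we may replace the values of $\pi_n$ there by those of $\bar\pi$. Restricting to $|a|\le\beta\le1$ and rescaling, we get
$$\lim_n\int_Q\int_B\Big\langle a,\frac{\bar\pi(s+\eta\beta J_n(s)^\top a)-\bar\pi(s)}{\eta\beta}\Big\rangle\,da\,ds=0.\tag{6}$$

By Rademacher's theorem, $\bar\pi$ has a derivative $\bar J$ almost everywhere. The error
$$\omega_\beta(s)=\sup_{0<|\xi|\le\eta\gamma\beta}\frac{|\bar\pi(s+\xi)-\bar\pi(s)-\bar J(s)\xi|}{|\xi|}$$
is at most $2\gamma$ and tends to zero almost everywhere as $\beta\to0$. The integrand in (6) differs from $\langle a,\bar JJ_n^\top a\rangle$ by at most $\gamma\omega_\beta(s)$. Since $J_n\to\bar J$ weakly in $L^2(Q)$,
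$$\int_Q\int_B|\bar J(s)^\top a|^2\,da\,ds\le\gamma|B|\int_Q\omega_\beta .$$
Letting $\beta\to0$ gives $\bar J=0$ almost everywhere on $Q$.

**Strict gap.** We have $\mathbb E[a\mid s]=-s_1e_1/(2(m+2))$. For $0<c\le\gamma$, the linear policy $\pi(s)=cs_1e_1$ therefore has objective at most
$$-\frac c{6(m+2)}+\epsilon c+\lambda c^2 .$$
This is negative for small $c$, so $V_K(\lambda)<0$. Since $\mathbb Ea=0$ and $g=a$, adding a constant to a policy changes no term of the objective. We may thus assume $\pi(0)=0$, which also shows that all the values are finite.

Suppose that $V_K(\lambda)=V_1(\lambda/K)$. The $K$-step objective of $\pi$ is at least $V_1(\lambda/K)+\frac\lambda KP_1(\pi)$, so a minimizing sequence has $P_1\to0$. By the Arzelà–Ascoli theorem and the first part, a subsequence converges uniformly on $Q$ to a constant. Its nominal risk $\mathbb E\langle a,\pi_n(s)\rangle$ tends to zero and is a lower bound for its objective. Hence $V_K(\lambda)\ge0$, a contradiction. ∎

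### 5.4 Stability: Ascent Can End at the Best Action

In training, the inner maximum is normally replaced by the loss at $x_K$. Without a global bound, the resulting objective degenerates.

**Theorem 4 (Degeneracy of the computed objective).** Suppose that Assumption 3 holds, that $d\ge3$, and that some action $z_0$ has $g(z_0,a)\ne0$ for all $a\in\mathcal C$. Let $\zeta:\mathcal C\to\mathbb R^m$ be Borel with finite range. For every $\eta>0$ there are uniformly bounded $\pi_n\in\mathcal F$ such that

1. $\pi_n(s)\to z_0$ in probability;
2. $\mathbb E\|J_{\pi_n}(x_t)\|^2\to0$ for every $t$;
3. with probability tending to one, $\pi_n(x_t)=\zeta(a)$ for all $t\ge2$.

Consequently, for all $K\ge2$ and $\lambda\ge0$,
$$\inf_{\pi\in\mathcal F}\Big[\mathbb E\,\mathcal L(\pi(x_K),a)+\frac\lambda K\sum_{t<K}P_t(\pi)\Big]=\mathbb E\inf_z\mathcal L(z,a).\tag{7}$$

*Proof.* By compactness, $0<c\le|g(z,a)|\le G$ for all $a$ and all $z$ near $z_0$. Fix $\theta$ so small that this holds for $|z-z_0|\le2\theta$ and that $4\eta\theta G<\epsilon$. For policies within $2\theta$ of the constant $z_0$ in $C^1$, the first two steps are not projected. Choose $\pi$ satisfying Theorem 1 with $\|\pi-z_0\|_{C^1}<\theta$.

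**Targets.** Let $z_1,\dots,z_\ell$ be the values of $\zeta$, and fix $h<\eta c\theta/\sqrt d$. By differentiation of measures, Lebesgue-almost every $y$ satisfies $(\mu_0+\mu_1)(B(y,r))=O(r^d)$ as $r\to0$. Choose disjoint lattices $Y_j=\tau_j+h\mathbb Z^d$ consisting of such points. Let $Y$ be the finite set of their points in $\operatorname{int}\mathcal S$. All these choices precede that of $r$.

**Steering.** For small $r$, take an open $O\subset\operatorname{int}\mathcal S$ with $\mu_1(O)=1$ and $\mu_0(O)<r^3$. Define $j(x)$ by $\zeta(\hat a(x))=z_{j(x)}$, and put
$$H(x,z,E)=r-\operatorname{dist}\big(x+\eta(J_\pi(x)+E)^\top g(\pi(x)+z,\hat a(x)),\ Y_{j(x)}\big).$$
Let $y=x+\eta J_\pi(x)^\top g_x$ and $v=g_x/(\eta|g_x|^2)$. Take a cell of $Y_{j(x)}$ containing $y$ and translate it by $-y$. For each vertex $\xi$ of this box, $v\xi^\top$ is good at $x$ and has norm at most $\sqrt d\,h/(\eta c)<\theta$. Lemma 1(b), with $\mu=\mu_1$ and $\rho=r^3$, gives a perturbation $w$.

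**Planting the actions.** Let $0\le\chi\le1$ be smooth, equal to one on $B(0,1)$, and supported in $B(0,2)$. For small $r$ the balls $B(y,2r)$, $y\in Y$, are disjoint. Define
$$\pi'(x)=(\pi+w)(x)+\sum_j\sum_{y\in Y\cap Y_j}\chi\Big(\frac{x-y}r\Big)\big(z_j-(\pi+w)(x)\big).$$
These policies are uniformly bounded, and $\operatorname{Lip}\pi'=O(1/r)$.

Outside an event of probability $2r^3+O(r^d)=O(r^3)$, we have $s\notin O$, both $s$ and $x_1$ are farther than $2r$ from $Y$, and the steering succeeds at $x_1$. In that case $\pi'$ has the same first iterate as $\pi$, $|\pi'(s)-z_0|<\theta$, and $\|J_{\pi'}\|<2\theta$ at $s$ and $x_1$. The second iterate lies in an open ball on which $\pi'\equiv\zeta(a)$, and the ascent stays there. Hence, for every $t$,
$$\mathbb E\|J_{\pi'}(x_t)\|^2\le4\theta^2+O(r^3)\,O(r^{-2}).$$
Letting $r\to0$ and then $\theta\to0$ proves the three properties.

They show that the left side of (7) is at most $\mathbb E\,\mathcal L(\zeta(a),a)$. Let $\zeta(a)$ be the best of the first $\ell$ points of a dense sequence of actions, and let $\ell\to\infty$. Monotone convergence gives one inequality in (7), and the other is immediate. ∎

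For example, take $m=1$, $\mathcal L=\frac12(z-a)^2$, and $a$ uniform on $[1,2]$ and independent of $s$. Every policy has nominal risk at least $1/24$, yet the infimum in (7) is zero. By taking $z_0$ large, we obtain minimizing sequences with arbitrarily large nominal risk. Along them, PGA decreases the loss with probability tending to one.

## 6 Discussion and Remaining Gaps

**Limits on the stability guarantee.** Theorem 4 does not contradict the monotone ascent theorem of [1], which assumes sensitivity and curvature bounds on whole segments. It shows that a small AAJR penalty cannot replace those hypotheses at any step size. Penalizing the full Jacobian norm at the iterates would not help either.

**Scope.** Our results concern population infima of the regularized objective. They do not concern the class of [1] defined by almost-sure constraints. The constructed policies oscillate at very fine scales. We give no bound on their curvature or network size, and we do not claim that training finds them.

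**Open cases.** We treat Euclidean perturbations and deterministic ascent. For continuous contexts, we do not determine the number of effective iterates when $d\le m$ or when the first step is projected.

## 7 Related Work

**Jacobian regularization.** The closest work is [1], which introduced AAJR but does not analyze the optimal value of the regularized objective. Hoffman et al. [13] penalize the Frobenius norm of the Jacobian. Roth et al. [12] identify adversarial training with data-dependent operator norm regularization, for norm losses on the logits of a network that is affine on the perturbation ball. In that regime further steps act as power iterations and sharpen the penalty. Corollary 1 describes what happens once local linearity is not imposed.

**Label leaking and gradient masking.** Kurakin et al. [9] observed that one-step adversarial examples can reveal a class label. Theorem 1 establishes an exact form of this effect that includes continuous labels and the clean state. Gradient masking is documented in [10], and Zou et al. [15] bound the progress of a finite attack by the gradients along its trajectory. The use of flat regions goes back at least to Goodfellow's staircase example [11]. A staircase has steep transitions that a quadratic population penalty detects, whereas Theorem 2 preserves both the Lipschitz constant and the initial penalty terms.

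**Geometric measure theory.** The Nikodym sets we use are due to Falconer [3]. Baire category arguments for such sets were developed by Körner [14] and Chang et al. [4], and the latter also prove density by rounding to a lattice. Prescribing gradients outside a small set is Alberti's idea [5], extended to Radon measures in [6]. The last step of Theorem 4 uses the classical fact that small balls have small capacity.

## 8 Conclusion

Under the stated assumptions, at most two iterates of the adversarial trajectory affect the optimal value of AAJR. One suffices for finitely many contexts, and two are necessary in general. After one step a policy can read the sample from the iterate and choose where the ascent goes next. Any guarantee that benefits from the rest of the trajectory must therefore use something beyond the penalty and a Lipschitz bound, such as a curvature bound, limited model capacity or randomness in the ascent.
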